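\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\def\bs{\boldsymbol}
\def\x{\bs{x}}
\def\y{\bs{y}}
\def\z{\bs{z}}
\def\Z{\bs{Z}}
\def\e{\bs{e}}
\def\f{\bs{f}}
\def\ba{\bs{a}}
\def\bd{\bs{d}}
\def\bh{\bs{h}}
\def\bu{\bs{u}}
\def\bv{\bs{v}}
\def\bw{\bs{w}}
\def\bmu{\bs{\mu}}
\def\tmu{\widetilde{\bs{\mu}}}
\def\bxi{\bs{\xi}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\hS{\widehat{\mathcal{S}}}
\def\V{\mathbb{V}}
\def\PP{\bs{P}}
\def\eps{\varepsilon}
\def\crit{\mathrm{crit}}

\begin{document}
\title{Step-wise Selection of $k$ Covariates Needs a Margin of Order $\sqrt{k}$ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Gaussian linear model with $n$ observations and $q$ covariates of which $k$ are relevant, where $k\to\infty$, $\min(n,q)/k\to\infty$ and $\log(q)^2/n\to0$. Davies and D\"umbgen showed that their step-wise procedure finds the relevant covariates if, in every submodel of the true model, each missing relevant covariate leads each irrelevant one by a standardized margin of $\sqrt{\tau\log q}+2\sqrt{k}$ with $\tau>2$. We show that the order $\sqrt{k}$ cannot be improved. For every $\gamma<1/\sqrt{2\pi}$ there are explicit designs, with $n$ and $q$ polynomial in $k$ and margin $\sqrt{2\log q}+\gamma\sqrt{k}$, on which the procedure selects all the irrelevant covariates and only half of the relevant ones with probability tending to one. In the other direction, the factor $2$ of $\sqrt k$ can be replaced by any number larger than $\sqrt3$. If the Gram matrix of the relevant covariates has condition number $\kappa$, a margin of $\sqrt{2\log q}+C(\kappa\log k)^{3/2}$ suffices.
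\end{abstract}

\section{Introduction}

Forward selection uses the same noise at every step. The covariates already chosen depend on the noise, and they determine the directions in which the next candidates are measured. The question of this paper is how large an error can build up in this way when the signal alone would lead to a correct decision at every stage.

\cite{DD22}, referred to below as DD, give two consistency theorems for forward selection with a stopping rule based on Gaussian P-values. Both require the $k$ relevant covariates to lead the $q-k$ irrelevant ones by a certain margin. With $\tau>2$ the margins are
\begin{equation}\label{eq:two}
\sqrt{\tau\log q}+\sqrt{2\log k}\qquad\text{and}\qquad\sqrt{\tau\log q}+2\sqrt{k}
\end{equation}
for orthonormal and for general designs respectively. The difference matters: the second condition can only hold if $n\ge4k^2$, see (\ref{eq:kM}) below.

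The term $2\sqrt k$ looks like a by-product of the proof. It arises from bounding one coordinate of the noise by the length of a $k$-dimensional noise vector. For this to be of the right order, a greedy algorithm would have to find a direction with constant correlation with that vector. It would have to do so on a design where the margin holds in all of the exponentially many submodels.

We show that this can happen. There are designs on which forward selection carries out the greedy algorithm for dividing a list of numbers into two parts with a prescribed difference of sums. Without noise the problem has no approximate solution, for reasons of divisibility, and this gives the margin. With noise the greedy algorithm gains a little at every second step and solves the problem. At that point all the remaining relevant covariates appear to be useless.

Together with an upper bound this shows that the margin required in the worst case exceeds $\sqrt{2\log q}$ by a term of exact order $\sqrt k$. We do not determine the best constant. The designs are strongly collinear, and we prove that they have to be: for bounded condition numbers $\sqrt k$ can be replaced by a multiple of $(\log k)^{3/2}$.

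Section~\ref{sec:setting} defines the procedure and the margin. Section~\ref{sec:lower} contains the lower bound and the designs, and Section~\ref{sec:upper} the two upper bounds. Earlier work is discussed alongside the statements. All proofs are in the appendix.

\section{The step-wise procedure and its margin}\label{sec:setting}

The covariates are unit vectors $\x_1,\ldots,\x_q\in\mathbb R^n$. For a set $\cS$ of indices let $\V_\cS$ be the span of the $\x_i$, $i\in\cS$, let $Q_\cS$ be the orthogonal projection onto $\V_\cS^\perp$, and put $\x_{\cS,i}=Q_\cS\x_i/\|Q_\cS\x_i\|$ with $\bs0/0=\bs0$. We call $|\x_{\cS,i}^\top\z|$ the \emph{score} of covariate $i$ for $\z$ at $\cS$. The model is
\[
\y=\bmu+\Z,\qquad\Z\sim N_n(\bs0,\bs I),\qquad\bmu\in\V_{\cS_*},
\]
where $\cS_*$ indexes $k$ linearly independent covariates, the relevant ones. Unit variance is no restriction as the procedure is scale invariant.

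Fix $\alpha\in(0,1)$. The procedure starts with $\cS=\emptyset$. Its candidate is the covariate with the largest score for $\y$. The candidate is added if its Gaussian P-value is less than $\alpha$, that is, if its score exceeds
\[
\crit(\cS)=\beta_{n-|\cS|,\,q-|\cS|}^{1/2}\,\|Q_\cS\y\|,\qquad
\beta_{n,q}=\mathrm{Beta}^{-1}_{1/2,(n-1)/2}\bigl((1-\alpha)^{1/q}\bigr).
\]
Otherwise the procedure stops and returns $\hS=\cS$.

Put
\[
\Delta=\min_{j\in\cS_*,\ \cS\subset\cS_*\setminus\{j\},\ i\notin\cS_*}
\bigl(|\x_{\cS,j}^\top\bmu|-|\x_{\cS,i}^\top\bmu|\bigr),\qquad
\rho=\sqrt{1+\|\bmu\|^2/n}.
\]
The \emph{margin} is $M=\Delta/\rho$. Throughout we consider sequences of problems with
\begin{equation}\label{eq:regime}
k\to\infty,\qquad\min(n,q)/k\to\infty,\qquad\log(q)^2/n\to0 .
\end{equation}
By Theorem~4 of DD, if $M\ge\sqrt{\tau\log q}+2\sqrt k$ for a fixed $\tau>2$, then
\begin{equation}\label{eq:cons}
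\PP(\cS_*\subset\hS)\to1\qquad\text{and}\qquad\PP(\cS_*\subsetneq\hS)\le\alpha+o(1).
\end{equation}
If $\Delta\ge0$, expanding $\bmu$ in a Gram--Schmidt basis of the relevant covariates gives $\|\bmu\|^2\ge k\Delta^2$ and hence
\begin{equation}\label{eq:kM}
kM^2\le n .
\end{equation}

\section{A lower bound}\label{sec:lower}

\subsection{False negatives and false positives}

\begin{Theorem}[Inconsistency of step-wise choice]\label{thm:lower}
Fix $0\le\gamma<1/\sqrt{2\pi}$. Suppose that (\ref{eq:regime}) holds and that $k$ is a multiple of four. In each of the following cases there are covariates and a mean $\bmu\in\V_{\cS_*}$ such that
\[
M\ge\sqrt{2\log q}+\gamma\sqrt k
\]
for all large $k$, and such that the stated event has probability tending to one.

\noindent
(a) If $n\ge\lceil k+\log q\rceil^{14}$: the set $\hS$ consists of exactly $k/2$ relevant covariates.

\noindent
(b) If $\log q=o(k)$ and $n\ge q^{14}$: the procedure selects $k/2$ relevant covariates, then all $q-k$ irrelevant ones, and then stops.
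\end{Theorem}

Taking $q=k^2$ shows that Theorem~4 of DD becomes false, for every fixed $\tau$, if $2\sqrt k$ is replaced by $0.39\sqrt k$. The optional all subsets step of DD does not help, since it returns a subset of $\hS$. In case (b) a different stopping rule does not help either: the only set on the forward path which contains $\cS_*$ is the set of all covariates. The theorem concerns forward selection and is not a lower bound for all procedures. No attempt has been made to optimize the exponent $14$.

The closest earlier example we know of is due to \cite{BBBZZ13}. They give designs with $p$ covariates on which the maximum over all submodels of a standardized noise coefficient is of order $\sqrt p$. There the submodel is chosen in order to maximize that coefficient. Here it has to be produced by forward selection, and the signal has to satisfy the margin condition. \cite{SU18} shows that forward selection makes early false selections on Gaussian designs once $k$ exceeds about $n/(2\log q)$. By (\ref{eq:kM}) that range is excluded by the margins considered here.

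\subsection{The design}\label{sec:design}

Put $m=k/2$. In case (a) let $L=\lceil k+\log q\rceil$ and $b=0$. In case (b) let $L=q$ and $b=4\sqrt{\log q}$. For large $k$ we have $L\ge k+\log q$ and $n\ge L^{14}$ in both cases. Put $\eps=L^{-9}$ and $c=\sqrt{1-\eps^2}$, and choose orthonormal vectors $\e_0,\e_1,\ldots,\e_m,\f_1,\ldots,\f_m$ in $\mathbb R^n$.

The relevant covariates are $\bv_{l,s}/\sqrt2$ for $1\le l\le m$ and $s=\pm1$, where
\[
\bv_{l,s}=\ba_{l,s}+s\e_0,\qquad\ba_{l,s}=c\,\e_l+s\eps\f_l .
\]
The Gram matrix of the $\ba_{l,s}$ has the eigenvalues $2c^2$ and $2\eps^2$, and the terms $s\e_0$ add a positive semidefinite matrix of norm $2m$. So the relevant covariates are linearly independent and their Gram matrix has condition number at most $L^{19}$.

The mean $\bmu$ is the orthogonal projection onto $\V_{\cS_*}$ of
\[
\tmu=T\e_0+\sum_{l=1}^m(\theta_l\e_l+\phi_l\f_l),
\]
where
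\begin{gather*}
T=\bigl(\sqrt{2\log q}+\gamma\sqrt k+b+1\bigr)\sqrt{m+1},\\
\theta_l=L^2\bigl(m^2-\lceil l/2\rceil\bigr),\qquad\phi_l=L^2(l+m^2l^2).
\end{gather*}

In case (a) the irrelevant covariates are any unit vectors in a plane orthogonal to all the $\e_l$ and $\f_l$. In case (b) they are the normalized versions of
\[
\bw_i+b\bmu/\|\bmu\|^2,\qquad i\notin\cS_*,
\]
where the $\bw_i$ are orthonormal and orthogonal to all the $\e_l$ and $\f_l$.

\subsection{Step-wise selection as number partitioning}

To see the idea ignore $\eps$, and write $z_l=\e_l^\top\z$. Suppose that one covariate $\bv_{l,s_l}$ has been selected for each $l$. All the remaining relevant covariates then have the same score
\[
\Bigl|z_0-\sum_{l=1}^m s_lz_l\Bigr|\Big/\sqrt{m+1}.
\]
For $\z=\tmu$ the sum is a multiple of $L^2$, so the score is at least $T/\sqrt{m+1}$ whatever the signs.

Forward selection takes the $z_l$ in decreasing order and gives each the sign of the current value of $z_0-\sum s_lz_l$. This is the rule of \cite{GRA69} for two machines. The $\theta_l$ come in tied pairs and the noise decides the order within a pair. Each pair therefore moves the current value towards zero by the absolute difference of two standard Gaussian variables, until zero is reached. The total available is about $m/\sqrt\pi$, which corresponds to $\sqrt{k/(2\pi)}$ on the scale of the scores.

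The directions $\f_l$ provide linear independence, and also the margin in submodels which contain both $\bv_{l,1}$ and $\bv_{l,-1}$ for some $l$. For this no $\phi_l$ may be an average of others. The use of a parabola to achieve this is taken from the construction of non-averaging sets by \cite{BOS89}.

\section{Upper bounds}\label{sec:upper}

\begin{Theorem}[Consistency, arbitrary design]\label{thm:general}
Suppose that (\ref{eq:regime}) holds and that for a fixed $\gamma>\sqrt3/2$
\[
M\ge\sqrt{2\log q+\gamma^2k}+\gamma\sqrt k .
\]
Then (\ref{eq:cons}) holds.
\end{Theorem}

The number $\sqrt3/2$ comes from the spherical cap bound used by \cite{BBBZZ13}. Let $c_*$ be the infimum of those $c'\ge0$ for which (\ref{eq:regime}) and $M\ge\sqrt{2\log q}+c'\sqrt k$ always imply (\ref{eq:cons}). Theorems~\ref{thm:lower} and~\ref{thm:general} give
\[
1/\sqrt{2\pi}\le c_*\le\sqrt3 .
\]
For sequences with $k=o(\log q)$ the lower bound is the same and the upper bound is $\sqrt3/2$.

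Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of the Gram matrix of the relevant covariates. It may vary along the sequence.

\begin{Theorem}[Consistency, well-conditioned design]\label{thm:kappa}
There is an absolute constant $C$ such that (\ref{eq:regime}) and
\[
M\ge\sqrt{2\log q}+C(\kappa\log k)^{3/2}
\]
imply (\ref{eq:cons}).
\end{Theorem}

Thus any example as in Theorem~\ref{thm:lower} with $\gamma>0$ must have $\kappa$ at least of order $k^{1/3}/\log k$. Conversely, case (a) with $q=k^2$ has $\kappa\le(2k)^{19}$. So $\kappa^{3/2}$ cannot be replaced by $\kappa^\delta$ with $\delta<1/38$, whatever the power of $\log k$. We do not know the best exponents. Some additional term is needed even for orthonormal designs, where $\sqrt{2\log(q-k)}+\sqrt{2\log k}$ is the threshold for exact recovery \citep{BNST18}.

Theorem~\ref{thm:kappa} may be compared with the results of \cite{ZHA09} and \cite{CW11} for orthogonal matching pursuit, which also have logarithmic noise terms. They use the $\ell_1$ exact recovery condition of \cite{TRO04} or incoherence conditions which imply it. No such condition is assumed here. The main step of the proof, Lemma~\ref{lem:l1}, derives an $\ell_1$ bound from the margin itself. \cite{KOZ20} bounds the number of false selections of forward regression under sparse eigenvalue conditions, which is a different conclusion from (\ref{eq:cons}).

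\section{Appendix: Technical details and proofs}

We use two further results of DD, both for fixed $\alpha$ as $q\to\infty$ and $n/\log(q)^2\to\infty$. Their Lemma~10 gives
\begin{equation}\label{eq:quantile}
n\beta_{n,q}=2\log q-\log\log q+O(1).
\end{equation}
Their Theorem~3 gives $\PP(\hS\ne\emptyset)\le\alpha+o(1)$ for $\bmu=\bs0$, uniformly in the covariates. We also use the fact that the largest modulus of at most $p$ standard Gaussian variables, dependent or not, is at most $\sqrt{2\log p}$ with probability tending to one as $p\to\infty$. The orthogonal projection onto $\V_{\cS_*}$ is denoted by $P_*$.

\subsection{Details and proofs for Section~\ref{sec:lower}}

Throughout this subsection $k$ is large, and error terms are uniform in the subsets and indices involved. We have
\[
m\le L/2,\quad T=O(L),\quad\theta_l\le L^4,\quad\phi_l\le L^6,\quad\|\bmu\|^2\le\|\tmu\|^2=O(L^{13}).
\]
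In particular $\rho=1+O(1/L)$. For $\cS\subset\cS_*$ and $j\in\cS_*$ the vector $\x_{\cS,j}$ lies in $\V_{\cS_*}$. Such scores for $\bmu$ and $\y$ may therefore be computed from $\tmu$ and $\tmu+\Z$.

We identify $\cS_*$ with the set of pairs $(l,s)$. Given $\cS\subset\cS_*$, let $I$ be the set of those $l$ which occur in $\cS$ with exactly one sign $s_l$, and $D$ the set of those which occur with both. Put
\[
\bu=\e_0-\sum_{l\in I}s_l\ba_{l,s_l}-\eps^{-1}\sum_{l\in D}\f_l,\qquad
N=\|\bu\|^2=1+|I|+|D|/\eps^2 ,
\]
and $\bd_l=\f_l-s_l(\eps/c)\e_l$ for $l\in I$. A covariate $(l,s)\notin\cS$ is called a \emph{partner} if $l\in I$ and \emph{free} otherwise.

\begin{Lemma}\label{lem:scores}
For any $\z\in\mathbb R^n$ the score of $(l,s)\notin\cS$ at $\cS\subset\cS_*$ is
\[
\frac{|\ba_{l,s}^\top\z+s\,\bu^\top\z/N|}{\sqrt{1+1/N}}\quad\text{if it is free},\qquad
\frac{|\bu^\top\z+N\eps\,\bd_l^\top\z|}{\sqrt{N+N^2\eps^2/c^2}}\quad\text{if it is a partner}.
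\]
\end{Lemma}

\begin{Lemma}\label{lem:margin}
For all $j\in\cS_*$ and $\cS\subset\cS_*\setminus\{j\}$,
\[
|\x_{\cS,j}^\top\bmu|\ge T/\sqrt{m+1}-o(1).
\]
\end{Lemma}

Put $G_p=|(\e_{2p-1}-\e_{2p})^\top\Z|$ for $1\le p\le m/2$. Let $\mathcal E$ be the event that all $|\e_l^\top\Z|$ and $|\f_l^\top\Z|$ are at most $2\sqrt{\log m}$ and all $G_p$ are at least $m^{-2}$. A union bound gives $\PP(\mathcal E)=1-O(1/m)$.

\begin{Lemma}\label{lem:path}
Run $m$ steps of forward selection for $\y$ among the relevant covariates only. On $\mathcal E$ each step selects a free covariate with score at least $L^2$. Afterwards each remaining relevant covariate has score at most
\[
\max\Bigl\{T-\sum_{p=1}^{m/2}G_p,\ 0\Bigr\}\Big/\sqrt{m+1}+o(1).
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:scores}]
Let $\mathbb W$ be the span of $\e_0$ and the $\ba_{l,s}$ with $(l,s)\in\cS$. It has dimension $|\cS|+1$ and contains $\V_\cS$ and $\bu$. Direct calculation gives $\bu\perp\V_\cS$. Hence
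\[
Q_\cS=Q^0+\bu\bu^\top/N,
\]
where $Q^0$ is the projection onto $\mathbb W^\perp$. If $(l,s)$ is free, then $\ba_{l,s}\perp\mathbb W$ and $Q_\cS\bv_{l,s}=\ba_{l,s}+s\bu/N$. If it is a partner, then $(l,-s)\in\cS$ and
\[
\bv_{l,s}-\bv_{l,-s}=2s(\e_0+\eps\f_l).
\]
Here $Q^0\f_l=\f_l-s_l\eps\ba_{l,s_l}=c^2\bd_l$ and $\bu^\top(\e_0+\eps\f_l)=c^2$. So $Q_\cS\bv_{l,s}$ is a non-zero multiple of $\bu+N\eps\bd_l$. It remains to normalize, using $\bd_l\perp\bu$ and $\|\bd_l\|=1/c$.
\end{proof}

We record a consequence. Let $\z=\tmu$, or let $\z=\tmu+\Z$ on $\mathcal E$, and put $z_l=\e_l^\top\z$. Then $\ba_{l,s}^\top\z=z_l+O(L^{-3})$ and $\eps\bd_l^\top\z=O(L^{-3})$. If $D=\emptyset$, then $N=1+|I|\le L$ and
\[
R:=z_0-\sum_{l\in I}s_lz_l=O(L^5).
\]
In this case the scores of free covariates and of partners are respectively
\begin{equation}\label{eq:simple}
\frac{|z_l+sR/N+O(L^{-3})|}{\sqrt{1+1/N}}\qquad\text{and}\qquad\frac{|R|}{\sqrt N}+O(L^{-2}).
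\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:margin}]
Take $\z=\tmu$ and note that $T/\sqrt{m+1}=O(\sqrt L)$.

Suppose first that $D=\emptyset$. We have $R\in T+L^2\mathbb Z$ and $0<T\le L^2/2$, so $|R|\ge T$. As $N\le m+1$, the claim for partners follows from (\ref{eq:simple}). If there is a free covariate, then $|I|\le m-1$ and
\[
|R|/N\le T+L^2m^2(1-1/m).
\]
Since $\theta_l\ge L^2(m^2-m/2)$, its score is at least $(L^2m/2-O(L))/\sqrt2\ge L$.

Now suppose that $d=|D|\ge1$. Then
\[
\eps^2N=d+O(L^{-17}),\qquad\eps\,\bu^\top\tmu=-\sum_{h\in D}\phi_h+O(L^{-4}).
\]
Thus $\bu^\top\tmu/N=O(L^{-3})$, and a free covariate has score at least $\theta_l/2\ge L$. For a partner we have $d\le m-1$ and $\bd_l^\top\tmu=\phi_l+O(L^{-5})$. On multiplying the numerator and denominator in Lemma~\ref{lem:scores} by $\eps$ its score becomes
\begin{equation}\label{eq:double}
\frac{\bigl|\sum_{h\in D}(\phi_l-\phi_h)\bigr|+O(L^{-4})}{\sqrt{d+d^2+o(1)}} .
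\end{equation}
The sum equals $L^2(A_1+m^2A_2)$ with the integers
\[
A_1=\sum_{h\in D}(l-h),\qquad A_2=\sum_{h\in D}(l^2-h^2).
\]
As $|A_1|<m^2$, it can vanish only if $A_1=A_2=0$. This would give $\sum_{h\in D}(l-h)^2=2lA_1-A_2=0$, which is impossible because $l\notin D$. Hence (\ref{eq:double}) is at least $(L^2-1)/m\ge L$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:path}]
Take $\z=\tmu+\Z$. On $\mathcal E$ the numbers $z_1,\ldots,z_m$ are all $(1+o(1))\theta_1$, and any two differ by at least $L^{-2}$. In decreasing order they run through the pairs $\{z_{2p-1},z_{2p}\}$, $p=1,\ldots,m/2$, and the difference within the $p$th pair is $G_p$. Note also that $L^2=o(\theta_1)$.

Consider a state with $D=\emptyset$ and $|I|<m$ for which
\begin{equation}\label{eq:state}
\text{either}\quad I=\emptyset\quad\text{or}\quad|R|\le(1+o(1))\theta_1 .
\end{equation}
If $I=\emptyset$, then $R=O(L)$, there are no partners and the largest score is $(1/\sqrt2+o(1))\theta_1$. Otherwise $N\ge2$. By (\ref{eq:simple}) partners then have score at most $(1/\sqrt2+o(1))\theta_1$, while the best free covariate has score at least $(\sqrt{2/3}-o(1))\theta_1$. In both cases a free covariate with score at least $L^2$ is selected. Moreover all the numbers $z_l+sR/N$ are at least $\theta_1/3$. So by (\ref{eq:simple}) the selected covariate has the largest $z_l$ with $l\notin I$, and if $|R|\ge1$ its sign is that of $R$.

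Put $H=1+4\sqrt{\log m}$, so that $G_p+1\le H$. We show by induction that after $2p$ steps $D=\emptyset$, $I=\{1,\ldots,2p\}$, and the current value $R_p$ of $R$ satisfies
\begin{equation}\label{eq:induction}
|R_p|\le\max\bigl\{|z_0|-G_1-\cdots-G_p,\ H\bigr\}.
\end{equation}
This is clear for $p=0$. Suppose it holds for $p-1$. Then $R_{p-1}=O(L)$ and (\ref{eq:state}) holds. The next step takes the larger member of the $p$th pair with some sign $s$, and $s$ is the sign of $R_{p-1}$ if $|R_{p-1}|\ge1$. After this step $R=-s(1+o(1))\theta_1$, so (\ref{eq:state}) holds again. The following step takes the smaller member with the sign $-s$. Consequently
\[
R_p=R_{p-1}-sG_p .
\]
If $|R_{p-1}|\ge1$, then $|R_p|=\bigl||R_{p-1}|-G_p\bigr|$, and otherwise $|R_p|\le H$. In either case $|R_p|\le\max\{|R_{p-1}|-G_p,H\}$, which gives (\ref{eq:induction}).

After $m$ steps only partners remain and $N=m+1$. The claim follows from (\ref{eq:simple}) and (\ref{eq:induction}), because $|z_0|\le T+H$ and $H=o(\sqrt m)$.
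\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
\emph{The margin.} Let $\cS\subset\cS_*$. In case (a) the irrelevant covariates have score zero for $\bmu$, and their largest score for $\y$ is $O_p(1)$. In case (b)
\[
\x_{\cS,i}=\frac{\bw_i+\bh_\cS}{\sqrt{1+\|\bh_\cS\|^2}},\qquad\bh_\cS=\frac{b\,Q_\cS\bmu}{\|\bmu\|^2},
\]
so their scores for $\bmu$ are at most $b$. In both cases Lemma~\ref{lem:margin} gives
\[
\Delta\ge\sqrt{2\log q}+\gamma\sqrt k+1-o(1).
\]
The right hand side is $O(\sqrt L)$ and $\rho=1+O(1/L)$. This proves the bound for $M$.

For later use in case (b) note that $\f_m-\f_1\in\V_{\cS_*}$, whence
\begin{equation}\label{eq:h}
\|\bmu\|\ge(\phi_m-\phi_1)/\sqrt2\ge L^2m^4/2,\qquad\|\bh_\cS\|\le q^{-2}.
\end{equation}
In particular $|\bh_\cS^\top\Z|\le q^{-2}\|P_*\Z\|=o_p(1)$ uniformly in $\cS$.

\emph{The critical values.} All the covariates together span a space of dimension at most $L+2$. For every $\cS$ the quantity $\|Q_\cS\y\|$ lies between the distance of $\Z$ from this space and $\|\y\|$. Both are $\sqrt n\,(1+O_p(1/L))$. So (\ref{eq:quantile}) gives
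\begin{equation}\label{eq:crit}
\crit(\cS)=\sqrt{2\log(q-|\cS|)}+o_p(1)
\end{equation}
uniformly over all $\cS$ with $|\cS|\le\min(L,q-m)$. For $\cS\subset\cS_*$ this is $\sqrt{2\log q}+o_p(1)$.

\emph{The first $m$ steps.} Uniformly in $\cS\subset\cS_*$ the critical values and the irrelevant scores are $O_p(\sqrt L)$. With probability tending to one the first $m$ steps are therefore those of Lemma~\ref{lem:path}. From now on let $\cS$ be the set they produce. The $G_p$ are i.i.d.\ with mean $2/\sqrt\pi$, so that $\sum_pG_p=m/\sqrt\pi+O_p(\sqrt m)$. Hence the remaining relevant covariates have scores at most
\begin{equation}\label{eq:final}
\max\Bigl\{\sqrt{2\log q}+b-\Bigl(\frac1{\sqrt{2\pi}}-\gamma\Bigr)\sqrt k+O_p(1),\ 0\Bigr\}+o(1).
\end{equation}
In case (a) this bound and all irrelevant scores are less than $\crit(\cS)$ with probability tending to one. The procedure stops, which proves (a).

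\emph{The remaining steps in case (b).} As $\log q=o(k)$, the bound (\ref{eq:final}) is $o_p(1)$. The space $\V_\cS$ lies in the span of the orthonormal vectors $\e_0$ and $\ba_{l,s_l}$. Therefore
\[
\|\bmu-Q_\cS\bmu\|^2\le T^2+\sum_{l=1}^m(\ba_{l,s_l}^\top\tmu)^2=O(L^4m^5),
\]
and (\ref{eq:h}) gives $\bh_\cS^\top\bmu=b(1-O(m^{-3}))=b-o(1)$. It follows that
\[
(\bw_i+\bh_\cS)^\top\y=b+\bw_i^\top\Z+o_p(1)
\]
uniformly in $i$. With probability tending to one these numbers, and the irrelevant scores at $\cS$, all lie between $2\sqrt{\log q}$ and $6\sqrt{\log q}$.

Let $F$ be any set of irrelevant covariates and $P$ the projection onto the span of the $\bw_i+\bh_\cS$, $i\in F$. The Gram matrix of these vectors has all eigenvalues at least one, so
\[
\|P\z\|^2\le\sum_{i\in F}\bigl((\bw_i+\bh_\cS)^\top\z\bigr)^2\qquad\text{for all }\z .
\]
Thus $\|P\y\|\le6\sqrt{q\log q}$. For $j\notin\cS\cup F$ the vector $\x_{\cS,j}$ is orthogonal to the $\bw_i$, $i\in F$, so that $\|P\x_{\cS,j}\|\le q^{-3/2}$ by (\ref{eq:h}). Hence, uniformly in $F$ and $j$,
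\[
\x_{\cS\cup F,j}^\top\y=\frac{\x_{\cS,j}^\top\y-(P\x_{\cS,j})^\top P\y}{\sqrt{1-\|P\x_{\cS,j}\|^2}}=\x_{\cS,j}^\top\y+o_p(1).
\]
As long as an irrelevant covariate remains, the candidate is therefore irrelevant, and it is accepted by (\ref{eq:crit}). When none remains, all scores are $o_p(1)$ while the critical value is $\sqrt{2\log m}+o_p(1)$. The procedure stops, which proves (b).
\end{proof}

\subsection{Details and proofs for Section~\ref{sec:upper}}

The first lemma is the reduction used by DD, with a more precise bound for the critical values.

\begin{Lemma}\label{lem:criterion}
Suppose that (\ref{eq:regime}) holds and $M\ge\sqrt{2\log q}$. Suppose that with probability tending to one, at every $\cS\subsetneq\cS_*$, the largest score for $\y$ of a relevant covariate exceeds both $\rho(\sqrt{2\log q}+1)$ and the scores of all irrelevant covariates. Then (\ref{eq:cons}) holds.
\end{Lemma}

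For the second lemma fix $\cS\subsetneq\cS_*$ and $i\notin\cS_*$. Put $\cR=\cS_*\setminus\cS$, $r=|\cR|$ and $\bxi=\x_{\cS,i}$. For $j\in\cR$ put
\[
\bv_j=\x_{\cS,j},\qquad\xi_j=\bv_j^\top\bxi,\qquad t_j=\bv_j^\top\bmu,
\]
and let $t_*=\min_{j\in\cR}|t_j|$ and $B=(r^{-1}\sum_{j\in\cR}t_j^2)^{1/2}$. Thus $B\ge t_*\ge\Delta$.

\begin{Lemma}\label{lem:l1}
If $\Delta>0$ then, with an absolute constant $C_0$,
\[
\sum_{j\in\cR}|\xi_j|\le C_0\,\kappa\log(2k)\,B/t_* .
\]
\end{Lemma}

Let $\lambda_{\min}\le1\le\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix of the relevant covariates. Since $\|Q_\cS\x_j\|^2\ge\lambda_{\min}$ for $j\in\cR$, we have for all $\z$
\begin{equation}\label{eq:bessel}
\sum_{j\in\cR}(\bv_j^\top\z)^2\le\lambda_{\min}^{-1}\sum_{j\in\cR}(\x_j^\top Q_\cS\z)^2\le\kappa\|\z\|^2 .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:criterion}]
By (\ref{eq:quantile}) we eventually have
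\[
\crit(\cS)\le\sqrt{2\log q}\;\|\y\|/\sqrt{n-k}\qquad\text{for all }\cS\subset\cS_* .
\]
Here $\|\y\|=\rho\sqrt n+O_p(1)$, and $k/n\le1/(2\log q)$ by (\ref{eq:kM}). So the right hand side is $\rho(\sqrt{2\log q}+o_p(1))$, and with probability tending to one the first $k$ steps select $\cS_*$. The test made at the fixed set $\cS_*$ is the first step of the procedure for the pure noise $Q_{\cS_*}\Z$, in dimension $n-k$ and with $q-k$ covariates. By Theorem~3 of DD it accepts a covariate with probability at most $\alpha+o(1)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:l1}]
For $A\subset\cR$ let $P_A$ be the projection onto the span of the $\bv_j$, $j\in A$, so that $Q_{\cS\cup A}=Q_\cS-P_A$. Put
\[
\psi(A)=\bxi^\top Q_{\cS\cup A}\bmu=\|Q_{\cS\cup A}\bxi\|\;\x_{\cS\cup A,i}^\top\bmu .
\]
As $\Delta>0$ and $\|\bxi\|\le1$,
\begin{equation}\label{eq:psi}
|\psi(A)|\le|\x_{\cS\cup A,j}^\top\bmu|\qquad\text{for all }j\in\cR\setminus A .
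\end{equation}
We show that a large value of $\sum|\xi_j|$ would produce a set $A$ violating (\ref{eq:psi}). The choice of $A$ is in the spirit of the restricted invertibility theorem of \cite{BT87}.

Let $a,t>0$ and let $J\subset\cR$ be a set on which $a<|\xi_j|\le2a$, $t\le|t_j|<2t$, and $\xi_jt_j$ has constant sign. Call $j\in J$ \emph{good} for $A$ if
\[
\|P_A\bv_j\|^2\le1/2,\qquad|\bv_j^\top P_A\bxi|\le a/2,\qquad|\bv_j^\top P_A\bmu|\le t/2 .
\]
A good $j$ is not in $A$. Adding it to $A$ increases $P_A$ by $\bs g\bs g^\top$, where
\[
\bs g=(\bv_j-P_A\bv_j)/\|\bv_j-P_A\bv_j\| .
\]
The numbers $\bs g^\top\bxi$ and $\bs g^\top\bmu$ have the signs of $\xi_j$ and $t_j$, and
\[
a^2/4\le(\bs g^\top\bxi)^2\le25a^2/2,\qquad t^2/4\le(\bs g^\top\bmu)^2\le25t^2/2 .
\]
So each such step changes $\psi$ by at least $at/4$, always in the same direction.

Start with $A=\emptyset$ and add good indices one at a time. After $\ell$ steps
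\[
\|P_A\bxi\|^2\le25\ell a^2/2,\qquad\|P_A\bmu\|^2\le25\ell t^2/2,\qquad\sum_{j\in\cR}\|P_A\bv_j\|^2\le\kappa\ell ,
\]
where the last bound is (\ref{eq:bessel}) applied to each of the $\ell$ vectors $\bs g$. Hence at most $2\kappa\ell$ indices in $\cR$ violate the first condition of goodness. By (\ref{eq:bessel}) at most $50\kappa\ell$ violate each of the other two. We can therefore carry out
\[
\ell=\lfloor|J|/(102\kappa)\rfloor
\]
steps. Let $A$ be the resulting set.

By (\ref{eq:bessel}), $\sum_{j\in\cR}(\bv_j^\top P_A\bmu)^2\le|J|t^2\le rB^2$, and so
\[
\sum_{j\in\cR}(t_j-\bv_j^\top P_A\bmu)^2\le4rB^2 .
\]
At least $r/2$ indices $j\in\cR$ satisfy $\|P_A\bv_j\|^2\le1/2$. One of them has $(t_j-\bv_j^\top P_A\bmu)^2\le8B^2$ and hence $|\x_{\cS\cup A,j}^\top\bmu|\le4B$. Now (\ref{eq:psi}) gives $|\psi(A)|\le4B$ and $|\psi(\emptyset)|\le B$. Thus $\ell at/4\le5B$, and
\begin{equation}\label{eq:class}
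\sum_{j\in J}|\xi_j|\le2a|J|\le204\kappa(\ell+1)a\le204\kappa\,(20B/t+a).
\end{equation}

The indices with $|\xi_j|\le1/r$ contribute at most one to $\sum|\xi_j|$. Divide the others into sets $J$ as above, using the two signs, the values $a=2^{-h}$ with $1\le h\le\lceil\log_2r\rceil$, and the values $t=2^ht_*\le\sqrt rB$ with $h\ge0$. There are at most $\log_2(2k)$ values of $a$ and their sum is at most one. There are at most $1+\log_2(\sqrt kB/t_*)$ values of $t$ and the sum of their reciprocals is at most $2/t_*$. Summing (\ref{eq:class}) and using $B\ge t_*$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
For any covariate $i$ and $\cS\subset\cS_*$ let $U_{\cS,i}$ be the cosine of the angle between $P_*\x_{\cS,i}$ and $P_*\Z$, taken as zero if the first vector vanishes. Put $g_i=\x_{\cS_*,i}^\top\Z$, which is zero for relevant $i$, and
\[
Y_i=k\,\max_{\cS\subset\cS_*}\,(U_{\cS,i}^2-3/4)_+ .
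\]
The vector $Q_{\cS_*}\x_{\cS,i}$ is a multiple of $\x_{\cS_*,i}$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\x_{\cS,i}^\top\Z)^2\le g_i^2+\|P_*\Z\|^2U_{\cS,i}^2\le g_i^2+Y_i+3k/4+\bigl|\|P_*\Z\|^2-k\bigr| .
\end{equation}
The last term is $O_p(\sqrt k)$.

If $P_*\x_{\cS,i}\ne\bs0$, then $1-U_{\cS,i}^2$ has the distribution $\mathrm{Beta}((k-1)/2,1/2)$, which is stochastically larger than $\mathrm{Beta}((k-1)/2,1)$. Hence for $t\ge0$ and $k\ge2$
\[
\PP(Y_i>t)\le2^k(1/4-t/k)_+^{(k-1)/2}\le2e^{-t}.
\]
It follows that $\max_{j\in\cS_*}Y_j=O_p(\log k)$ and $\bs E\,e^{Y_i/2}\le3$. The variables $g_i$ and $Y_i$ are independent, and $\PP(g_i^2>x)\le e^{-x/2}$ for all real $x$. Therefore
\[
\PP\Bigl(\max_i\,(g_i^2+Y_i)>2\log q+t\Bigr)\le3e^{-t/2}.
\]

Fix $\gamma'$ with $\sqrt3/2<\gamma'<\gamma$. By (\ref{eq:cs}), with probability tending to one,
\[
|\x_{\cS,j}^\top\Z|\le\gamma'\sqrt k,\qquad|\x_{\cS,i}^\top\Z|\le\sqrt{2\log q+\gamma'^2k}
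\]
for all $\cS\subset\cS_*$, $j\in\cS_*\setminus\cS$ and $i\notin\cS_*$. The sum of the two bounds is less than $M\le\Delta$, so every remaining relevant covariate has a larger score than every irrelevant one. Its score is also at least
\[
\rho M-\gamma'\sqrt k\ge\rho\bigl(\sqrt{2\log q}+(\gamma-\gamma')\sqrt k\bigr).
\]
Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:kappa}]
Write $P_*\Z=\sum_{j\in\cS_*}\zeta_j\x_j$. The $\zeta_j$ are centred Gaussian variables with variances at most $1/\lambda_{\min}\le\kappa$. So with probability tending to one
\[
\max_{j\in\cS_*}|\zeta_j|\le\sqrt{2\log(k)/\lambda_{\min}},\qquad
\max_{i\notin\cS_*}|\x_{\cS_*,i}^\top\Z|\le\sqrt{2\log q}.
\]
On this event consider any $\cS\subsetneq\cS_*$ and $i\notin\cS_*$, with the notation of Lemma~\ref{lem:l1}.

For $j\in\cR$ we have $\bv_j^\top\Z=\bv_j^\top\sum_{h\in\cR}\zeta_h\x_h$. By (\ref{eq:bessel}),
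\[
\sum_{j\in\cR}(\bv_j^\top\Z)^2\le\kappa\lambda_{\max}\sum_{h\in\cR}\zeta_h^2\le2\kappa^2r\log k .
\]
A maximum is at least the root mean square, so
\[
\max_{j\in\cR}|\bv_j^\top\y|\ge B-\kappa\sqrt{2\log k}.
\]
For the irrelevant covariate we have $|\bxi^\top Q_{\cS_*}\Z|\le\sqrt{2\log q}$ and
\[
|\bxi^\top P_*\Z|=\Bigl|\sum_{j\in\cR}\zeta_j\|Q_\cS\x_j\|\xi_j\Bigr|\le\sqrt{2\kappa\log k}\,\sum_{j\in\cR}|\xi_j| .
\]
By Lemma~\ref{lem:l1} there is thus an absolute constant $C_1\ge1$ such that, with $E=C_1(\kappa\log k)^{3/2}$,
\[
\max_{j\in\cR}|\bv_j^\top\y|\ge B-E,\qquad|\bxi^\top\Z|\le\sqrt{2\log q}+EB/t_* .
\]

Take $C=3C_1$. Then $t_*\ge\Delta\ge\sqrt{2\log q}+3E$, and so
\[
EB/t_*=E+(B-t_*)E/t_*\le E+B-t_* .
\]
As $|\bxi^\top\bmu|\le t_*-\Delta$, we obtain
\[
|\bxi^\top\y|\le B-\Delta+\sqrt{2\log q}+E\le B-2E<\max_{j\in\cR}|\bv_j^\top\y| .
\]
Finally $B-E\ge\rho M-E\ge\rho(\sqrt{2\log q}+2E)$, and Lemma~\ref{lem:criterion} applies.
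\end{proof}

\end{document}
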